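# Polylogarithmic Network Size Bounds of the Optimal Q-Function for Piecewise Analytic Systems With Mild Discounting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative error bounds in adaptive dynamic programming assume that a neural network reproduces a Q-function with a small uniform relative error. This paper determines how large a network the optimal Q-function requires. We consider deterministic discrete-time systems whose dynamics and utility are locally Lipschitz, piecewise analytic (subanalytic), and analytic near the equilibrium, with a quadratic lower bound on the utility. Let $\gamma$ be the discount factor, and suppose that the optimal cost of the next state is at most $\lambda$ times the current utility. If $\lambda(1-\gamma)<1$, a tanh network of fixed depth with $O(\log^{d}(1/\epsilon))$ weights attains relative error $\epsilon$ on any given compact box, where $d$ is the number of states and inputs. This holds although the Q-function may have curved kinks. An action network of the same size, whose proposals are ranked by the critic, is exponentially stabilizing and $(1+\epsilon)$-optimal. The exponent $d$ is optimal for fixed depth and weights polynomial in $1/\epsilon$. With unrestricted weights, two hidden layers still give polylogarithmic size, while one hidden layer can require order $\epsilon^{-2/3}$ neurons. If $\lambda(1-\gamma)\ge1$, some polynomial system has no critics of polylogarithmic size and quasi-polynomial weights at any depth, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The results concern representation and do not address training.**

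***Index Terms*—Adaptive dynamic programming (ADP), error analysis, neural networks, nonlinear systems, Q-function, subanalytic functions.**

## I. Introduction

Dynamic programming reduces an optimal control problem to a Bellman equation, which can rarely be solved in closed form for a nonlinear system. Adaptive dynamic programming (ADP) therefore stores an approximate solution in a critic network and a feedback law in an action network. In the action-dependent schemes the critic represents a Q-function, so that inputs can be compared without a model. The usefulness of such a scheme depends on the accuracy that the controller needs and on the network size that this accuracy costs.

The first issue has been studied in detail. Rantzer [2] analyzed relaxed value iteration under a bound of the optimal cost by the utility. Grüne and Rantzer [3] derived closed-loop performance estimates from related inequalities. Liu *et al.* [4] propagated multiplicative errors through several undiscounted algorithms. Yan *et al.* [1] studied discounted Q-functions under multiplicative errors and implemented their scheme with three-layer tanh networks. Postoyan *et al.* [5] showed that discounted optimal policies are stabilizing, under suitable conditions, when the discount factor is close to one. In [1] and [4], a small uniform relative error is a hypothesis, and the network size needed to reach it is left open.

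Approximation theory gives a good answer for analytic targets. Mhaskar [6], De Ryck *et al.* [7], and Opschoor *et al.* [8] obtained sizes that are polylogarithmic in the reciprocal error. Marcati *et al.* [9] extended such rates to point and edge singularities of elliptic problems. Petersen and Voigtlaender [10] proved algebraic mean-square rates for piecewise smooth functions, and Kinn and Petersen [11] studied classifiers definable in o-minimal structures. In control, Sperl *et al.* [12] treated the dependence on the dimension under a decaying sensitivity assumption, and Dong *et al.* [13] showed that simple dynamics can produce very complicated Q-functions.

However, an optimal Q-function need not be differentiable even when the system is polynomial. It has kinks where competing input sequences tie, and these kinks can be curved and can meet each other. General bounds for Lipschitz functions give only a size that grows like a power of $1/\epsilon$. The available structural results include the local analytic solution of Lukes [14], the piecewise quadratic solution of constrained linear problems by Bemporad *et al.* [15], and the subanalytic solutions of certain Hamilton–Jacobi equations by Trélat [16]. We are not aware of an earlier polylogarithmic size bound for nonsmooth infinite-horizon Q-functions of general analytic systems.

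This paper proves such a bound and locates its limits. Its range of validity is expressed by the two constants of [1], the discount factor $\gamma$ and the growth constant $\lambda$. Under the assumptions of Section II, the results are as follows.

1. If $\lambda(1-\gamma)<1$, relative error $\epsilon$ and a stabilizing $(1+\epsilon)$-optimal controller cost $O(\log^d(1/\epsilon))$ weights. For fixed depth and weights polynomial in $1/\epsilon$, some analytic Q-functions already need this many. The kinks therefore do not raise the worst-case order.
2. Two hidden layers suffice for polylogarithmic size if the weights are unrestricted. The customary single hidden layer does not.
3. The condition $\lambda(1-\gamma)<1$ is sharp for subanalyticity of the Q-function. It is also sharp for the size bound in item 1 unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The main tool is a theorem of independent interest. Every continuous subanalytic function on a compact box in $\mathbb R^d$, $d\ge2$, is uniformly approximated by tanh networks of depth $4d+1$ at the rate known for analytic functions.

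Section II fixes the setting. Section III derives the structure of the Q-function, and Section IV builds the networks. Section V proves the lower bounds through three examples. Section VI closes the paper.

## II. Problem Formulation

Let $X\subseteq\mathbb R^n$ and $\mathcal A\subseteq\mathbb R^m$ be boxes, that is, products of closed and possibly unbounded intervals, with the origin in their interiors. Write $z=(x,u)\in Z=X\times\mathcal A$ and $d=n+m\ge2$. The system is

$$x_{t+1}=f(x_t,u_t),\qquad f:Z\to X. \tag{1}$$

For $0<\gamma\le1$, define

$$V^*(x_0)=\inf_{u_0,u_1,\ldots\in\mathcal A}\sum_{t=0}^\infty\gamma^tU(z_t),\qquad Q^*(z)=U(z)+\gamma V^*(f(z)). \tag{2}$$

The cost of a feedback $\mu$ is denoted by $V^\mu$. Feedbacks are allowed to be discontinuous.

Throughout, *subanalytic* means globally subanalytic [17], [18]. This class of sets and functions contains the semialgebraic ones and the restrictions of analytic functions to compact boxes. It is closed under Boolean operations, projections, composition, and partial minimization. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A continuous subanalytic function on a compact box is Hölder continuous.

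*Assumption 1:* The functions $f$ and $U$ are Lipschitz and subanalytic on every compact box in $Z$, and analytic near $0$. Moreover, $f(0)=0$, $U(0)=0$, and $U(z)\ge c_U|z|^2$ for some $c_U>0$.

*Assumption 2:* There is $\lambda>0$ such that $V^*(f(z))\le\lambda U(z)$ for all $z\in Z$.

*Remark 1:* Assumption 1 covers analytic dynamics with a positive definite quadratic utility. It also permits saturations and other piecewise analytic terms away from the origin. Assumption 2 is the standing assumption of [1].

Put $\Lambda=1+\gamma\lambda$ and $\rho=\lambda/\Lambda$. Assumption 2 gives

$$U\le Q^*\le\Lambda U,\qquad V^*(f(z))\le\rho\,Q^*(z). \tag{3}$$

We call the discounting *mild* if $\rho<1$, or equivalently

$$\lambda(1-\gamma)<1. \tag{4}$$

This always holds when $\gamma=1$.

Along a minimizing sequence in (2), each $u_t$ is bounded. A diagonal argument and Fatou's lemma show that the infimum is attained, and $V^*(x)=\min_uQ^*(x,u)$. Let $\mu^*(x)$ be the lexicographically smallest minimizer. By (3), every optimal trajectory with $x_0$ in a fixed compact set satisfies

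$$c_U|z_t|^2\le V^*(x_t)\le\rho^tV^*(x_0)\le\rho^t\Lambda U(x_0,0)\le C\rho^t|x_0|^2. \tag{5}$$

Here and below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the system or target function and on the domain, but never on the accuracy.

A *network* is a feedforward network with tanh hidden neurons, biases, and an affine output layer. Biases are counted among the weights. Its *depth* is the number of hidden layers, and its *size* is the number of nonzero weights. A critic $\hat Q$ has *relative error* $\epsilon$ on $\Omega\subseteq Z$ if

$$|\hat Q(z)-Q^*(z)|\le\epsilon\,Q^*(z)\qquad\text{for all }z\in\Omega. \tag{6}$$

## III. Structure of the Optimal Q-Function

We first show that $Q^*$ is subanalytic. We then expand subanalytic functions in a form suited to neurons.

### A. Subanalyticity Under Mild Discounting

The following lemma is a discounted discrete-time form of the local theory in [14]. The proof also identifies the local solution with the global optimum.

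*Lemma 1:* Under Assumptions 1 and 2 and condition (4), the functions $V^*$, $\mu^*$, and $Q^*$ are analytic near the origin.

*Proof:* Write $f(z)=Ax+Bu+O(|z|^2)$ and $U(z)=z^{\mathsf T}Wz+O(|z|^3)$, where $W\succ0$. We proceed in two steps.

1\) Consider the discounted linear-quadratic (LQ) problem with data $(A,B,W)$. Fix $x$, take optimal trajectories of (1) from $sx$, and divide them by $s$. By (5), along some sequence $s\downarrow0$ they converge termwise to an exponentially decaying trajectory of the linear system. By dominated convergence, its LQ cost is the limit of $V^*(sx)/s^2$.

Let $(\tilde x_t,\tilde u_t)$ be any linear trajectory from $x$ with finite LQ cost. Applying $s\tilde u_0,\ldots,s\tilde u_{T-1}$ to (1) gives

$$\limsup_{s\downarrow0}\frac{V^*(sx)}{s^2}\le\sum_{t<T}\gamma^t\tilde z_t^{\mathsf T}W\tilde z_t+C\gamma^T|\tilde x_T|^2 .$$

The last term tends to zero as $T\to\infty$. Hence the decaying trajectory is LQ-optimal.

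The LQ problem thus has a finite value $x^{\mathsf T}Px$. Its Riccati equation reads

$$z^{\mathsf T}Wz+\gamma(Ax+Bu)^{\mathsf T}P(Ax+Bu)=x^{\mathsf T}Px+(u-Kx)^{\mathsf T}S(u-Kx) \tag{7}$$

with $S\succ0$, and its optimal inputs are $u_t=Kx_t$. Since the optimal trajectory decays for every $x$, the matrix $A+BK$ is Schur stable.

2\) Substitute $u=Kx+v$, and denote the new dynamics and utility by $\tilde f(x,v)$ and $\tilde U(x,v)$. For small $(x_0,v)\in\mathbb R^n\times\ell^2$, consider

$$x_{t+1}=\tilde f(x_t,v_t),\qquad p_t=\tilde U_x(x_t,v_t)+\gamma\tilde f_x(x_t,v_t)^{\mathsf T}p_{t+1}.$$

These equations are analytic on $\ell^2$, because the $\ell^2$ norm dominates the supremum norm. Their linearizations are invertible because $A+BK$ is Schur stable. They therefore have $\ell^2$ solutions that depend analytically on $(x_0,v)$.

The cost $J(x_0,v)$ is then analytic, and

$$\frac{\partial J}{\partial v_t}=\gamma^tF_t,\qquad F_t=\tilde U_v(x_t,v_t)+\gamma\tilde f_v(x_t,v_t)^{\mathsf T}p_{t+1}.$$

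The map $F=(F_t)$ is analytic with values in $\ell^2$, and $F(0,0)=0$. By (7), the quadratic part of $J$ is $x_0^{\mathsf T}Px_0+\sum_t\gamma^tv_t^{\mathsf T}Sv_t$. Thus $D_vF(0,0)$ is the invertible map $v\mapsto(2Sv_t)$. By the implicit function theorem, $F=0$ has a unique small solution $v(x_0)$, which is analytic.

By (5), every optimal trajectory from a small $x_0$ has small $v\in\ell^2$. It satisfies $F=0$, so $v=v(x_0)$. Consequently $\mu^*(x_0)=Kx_0+v_0(x_0)$ and $V^*(x_0)=J(x_0,v(x_0))$ are analytic. By (2), so is $Q^*$. ■

*Theorem 1:* Under Assumptions 1 and 2 and condition (4), $Q^*$ is Lipschitz and subanalytic on every compact box $\Omega\subseteq Z$. The policy $\mu^*$ is bounded and subanalytic on every compact box in $X$.

*Proof:* Choose $r>0$ so that the functions in Lemma 1 are analytic near the closed balls of radius $r$. Define

$$\chi(x)=\min\{1,\max\{0,2-2|x|/r\}\},\qquad \Phi=\chi V^*+(1-\chi)\Lambda U(\cdot,0).$$

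The function $\Phi$ is Lipschitz and subanalytic on compact boxes. It satisfies $\Phi\ge V^*$, with equality for $|x|\le r/2$.

By (5), there are $T$ and a compact box $\mathcal A'\subseteq\mathcal A$ such that every optimal continuation from $z_0\in\Omega$ has inputs in $\mathcal A'$ and satisfies $|x_T|\le r/2$. Therefore

$$Q^*(z_0)=\min_{u_1,\ldots,u_{T-1}\in\mathcal A'}\Big\{\sum_{t<T}\gamma^tU(z_t)+\gamma^T\Phi(x_T)\Big\}. \tag{8}$$

Indeed, the right side is at least $Q^*(z_0)$ because $\Phi\ge V^*$, and an optimal continuation gives equality. The expression in braces is Lipschitz and subanalytic on a compact box, and minimization preserves both properties.

By (5), the minimizers of $Q^*(x,\cdot)$ are bounded when $x$ ranges over a compact box. Lexicographic selection consists of finitely many partial minimizations, so $\mu^*$ is subanalytic. ■

### B. Expansion in Logarithmic Coordinates

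Let $I=[-1,1]$. We use the preparation theorem of Parusiński [19] and Lion and Rolin [20], in its simultaneous form (see also [21]).

*Lemma 2 (Preparation theorem):* Let $\mathcal F$ be a finite family of subanalytic functions of $(x',y)\in I^{k-1}\times I$. Then $I^k$ is a finite union of subanalytic graphs over subsets of $I^{k-1}$ and of subanalytic bands $\{x'\in D,\ a(x')<y<b(x')\}$. Each band has a bounded subanalytic center $\theta:D\to\mathbb R$, with $\theta\le a$ on $D$ or $\theta\ge b$ on $D$, such that on the band each $g\in\mathcal F$ has the form

$$g=c_0(x')|y-\theta|^{r_0}\,F\big(c_1(x')|y-\theta|^{r_1},\ldots,c_s(x')|y-\theta|^{r_s}\big). \tag{9}$$

Here the $c_j$ are subanalytic and the $r_j$ are rational. The arguments of $F$ are bounded, and $F$ is analytic and zero-free near the closure of their range.

In the cited statements, the center is zero or comparable with $y$, which makes it bounded here.

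*Definition 1:* A *cell* is a set

$$\Gamma=\{x\in I^k:\ a_i(x_{<i})<x_i<b_i(x_{<i}),\ 1\le i\le k\},$$

where $x_{<i}=(x_1,\ldots,x_{i-1})$. Let $\Gamma_i\subseteq I^i$ be the set defined by the first $i$ conditions. The cell carries bounded centers $\theta_i$, with $\theta_i\le a_i$ or $\theta_i\ge b_i$ throughout $\Gamma_{i-1}$. Its *logarithmic coordinates* are

$$\zeta_i=\log|x_i-\theta_i(x_{<i})|.$$

A *monomial* is a function $e^{\alpha\cdot\zeta}$ with $\alpha\in\mathbb Q^k$. A *unit* is a function $F(m_1,\ldots,m_s)$, where the $m_j$ are bounded monomials and $F$ is analytic and zero-free near the closure of their joint range. A function is *normal* if it is identically zero or is a monomial times a unit.

The next lemma is the usual iteration of Lemma 2. Closely related forms appear in [21] and in the cellular decompositions of Binyamini and Novikov [22].

*Lemma 3:* For a finite family $\mathcal F$ of subanalytic functions on $I^k$, finitely many cells cover $I^k$ up to finitely many graphs $\{x_i=h(x_{<i})\}$, with the following properties. Each $g\in\mathcal F$ is normal on each cell $\Gamma$. The functions $a_i,b_i,\theta_i$ are bounded and normal on $\Gamma_{i-1}$.

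*Proof:* We use induction on $k$. Constants are normal, which settles $k=0$. For $k\ge1$, apply Lemma 2. Collect the resulting functions $a,b,\theta,c_j$, extended by zero, together with the indicators of the bases $D$. Apply the induction hypothesis to this family.

A normal function vanishes everywhere or nowhere. Hence each cell in $I^{k-1}$ lies inside a given base or is disjoint from it. Restricting the bands to the cells inside their bases produces cells that cover $I^k$ up to finitely many graphs.

On such a cell, each nonzero argument of $F$ in (9) is a monomial times a unit. Units are bounded away from zero, so this monomial is bounded. The $F$-factor is therefore a function of finitely many bounded monomials, analytic and zero-free near the closure of their range. It is a unit, and $g$ is normal. ■

*Lemma 4:* Let $g$ be bounded and normal on a cell in $I^k$. For $0<\eta<1/2$, there is a sum with at most $C\log^k(1/\eta)$ terms such that

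$$\Big|g-\sum_\beta c_\beta e^{\beta\cdot\zeta}\Big|\le\eta \tag{10}$$

on the cell. Moreover, $|\beta|\le C\log(1/\eta)$, $|c_\beta|\le\eta^{-C}$, and $e^{\beta\cdot\zeta}\le\eta^{-C}$ on the cell.

*Proof:* Assume $g\ne0$. Its leading monomial is bounded, so $g=F(m_1,\ldots,m_s)$ with bounded monomials $m_j=e^{\alpha_j\cdot\zeta}$. Here $F$ is analytic near a finite union $E$ of closed cubes containing their range.

By the Bernstein–Walsh–Siciak theorem [23], a function analytic near a compact set $E\subset\mathbb R^s$ is approximated on $E$ within $Ce^{-cN}$ by polynomials of degree $N$. These polynomials are uniformly bounded on a fixed cube, so their coefficients are at most $C^N$.

Substitute the monomials and collect equal terms. If $p$ is a common denominator of the $\alpha_j$, every resulting exponent lies in

$$\{\beta\in p^{-1}\mathbb Z^k:\ |\beta|\le CN\}.$$

This set has at most $CN^k$ elements, however large $s$ is. Each $e^{\beta\cdot\zeta}$ that occurs is a product of at most $N$ bounded monomials, and so is at most $C^N$. Taking $N=\lceil C\log(1/\eta)\rceil$ gives all the claims. ■

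## IV. Neural Network Implementation

Each term of (10) will be implemented by one neuron. The remaining tasks are to compute the logarithmic coordinates and to join the cells without losing accuracy at their boundaries.

### A. Networks for Subanalytic Functions

The logistic function $\sigma(t)=(1+\tanh(t/2))/2$ costs one neuron. The following constructions are standard. For the exponential sums, compare [24].

*Lemma 5:* For $0<\eta<1/2$, each function below is approximated within $\eta$ by a network of depth one with weights at most $\eta^{-C}$:

1. $e^t$ for $t\le\log(1/\eta)$, with one neuron;
2. a fixed polynomial on $[-1/\eta,1/\eta]^s$, with a bounded number of neurons;
3. $\log t$ on $[\eta,1/\eta]$, with $C\log^2(1/\eta)$ neurons.

In addition, $1/t$ is approximated within $\eta$ on $[\eta,1/\eta]$ by a sum of $C\log^2(1/\eta)$ terms $c_je^{-s_jt}$ with $s_j>0$.

*Proof:* We may assume that $\eta$ is small. The function

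$$e^M\sigma(t-M)=\frac{e^t}{1+e^{t-M}} \tag{11}$$

differs from $e^t$ by at most $e^{2t-M}$, which proves 1).

For 2), replace each variable $t_i$ by $(e^{ht_i}-1)/h$, where $h$ is a high fixed power of $\eta$. Expand the result into boundedly many exponentials and use 1).

For the remaining claims, use

$$\log t=\int_0^\infty\frac{e^{-s}-e^{-st}}{s}\,ds,\qquad \frac1t=\int_0^\infty e^{-st}\,ds .$$

Restricting the integrals to $[\eta^3,\eta^{-3}]$ causes an error $O(\eta^2)$. Split this range into $O(\log(1/\eta))$ dyadic intervals. For $\operatorname{Re}s>0$, the integrands are holomorphic and bounded by $2/|s|$ and $1$, uniformly in $t$. Gauss quadrature with $O(\log(1/\eta))$ nodes per interval therefore has total error $O(\eta^2)$. Finally apply 1). ■

*Theorem 2:* Let $g$ be a bounded subanalytic function, possibly vector-valued, on a compact box in $\mathbb R^k$. There are constants $C$ and $J$ such that, for each $0<\epsilon<1/2$, the following are achieved by networks of depth at most $4k+1$, size at most $C\log^{\max\{k,2\}}(1/\epsilon)$, and weights at most $\epsilon^{-C}$.

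1. A network outputs $J$ candidates $\hat g_1(x),\ldots,\hat g_J(x)$. For every $x$ in the box, some $j$ and some $\tilde x$ in the box satisfy $|\tilde x-x|\le\epsilon$ and $|\hat g_j(x)-g(\tilde x)|\le\epsilon$.
2. If $g$ is continuous, a network $\hat g$ satisfies $|\hat g-g|\le\epsilon$ on the whole box.

*Proof:* Rescale the box to $I^k$, apply Lemma 3 to the components of $g$, and let $\tau>0$ be small.

We temporarily allow linear neurons. A *stage* is a hidden layer followed by boundedly many linear neurons that collect its outputs. Earlier results are also carried forward by linear neurons. The size of a stage is thus proportional to its number of neurons. All weights below are bounded by fixed powers of $1/\tau$.

*Step 1: One cell.* Let $\Gamma_i^\tau\subseteq\Gamma_i$ be defined by $a_j+\tau\le x_j\le b_j-\tau$ for $j\le i$, and put $\Gamma^\tau=\Gamma_k^\tau$. We claim that, for each fixed $p$, every bounded normal function on $\Gamma_i$ can be computed within $\tau^p$ on $\Gamma_i^\tau$ by $2i$ stages of total size $O(\log^{\max\{i,2\}}(1/\tau))$.

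For $i=0$ the function is constant. For $i\ge1$, the induction hypothesis supplies $\theta_1,\ldots,\theta_i$ to any fixed power of $\tau$ after $2i-2$ stages. On $\Gamma_i^\tau$, each difference $x_j-\theta_j$ has a fixed sign and modulus in $[\tau,C]$. By Lemma 5, one more stage supplies $\zeta_1,\ldots,\zeta_i$ to any fixed power of $\tau$.

Now take the sum (10) with $\eta=\tau^p/2$. By the bounds in Lemma 4, a small error in $\zeta$ is amplified in this sum by at most a fixed power of $1/\tau$. Choose the earlier accuracies accordingly. A last stage, with one neuron per term, proves the claim.

In particular, we obtain $\hat g_\Gamma$ within $\tau$ of $g$ on $\Gamma^\tau$. We also obtain $\hat a_i$ and $\hat b_i$ within $\tau/2$ of $a_i$ and $b_i$ on $\Gamma_{i-1}^\tau$. These outputs are bounded by $\tau^{-C}$ on all of $I^k$.

*Step 2: Shifts.* The points that lie in no $\Gamma^{3\tau}$ are contained in $\nu$ strips of the form

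$$\{x:\ |x_i-h(x_{<i})|<3\tau\},$$

where $h$ is a cell wall or defines one of the graphs in Lemma 3. The number $\nu$ does not depend on $\tau$. For $x\in I^k$, consider the shifted points

$$x^{(e)}=(1-6\nu\tau)x+6\tau e\in I^k,\qquad e\in\{0,\ldots,\nu\}^k .$$

Fix a strip and all entries of $e$ except $e_i$. At most one value of $e_i$ puts $x^{(e)}$ in that strip. Each strip therefore contains at most a fraction $1/(\nu+1)$ of the shifted points, so some $x^{(e)}$ lies in some $\Gamma^{3\tau}$.

Number the pairs $(\Gamma,e)$ by $j=1,\ldots,J$, and set $\hat g_j(x)=\hat g_\Gamma(x^{(e)})$. Since $|x^{(e)}-x|\le C\tau$, these candidates give 1).

*Step 3: Gates.* For each cell define

$$w_\Gamma(x)=\prod_{i=1}^k\sigma\Big(\frac{x_i-\hat a_i-2\tau}{\tau^2}\Big)\,\sigma\Big(\frac{\hat b_i-x_i-2\tau}{\tau^2}\Big),$$

and put $\omega=e^{-1/(2\tau)}$. On $\Gamma^{3\tau}$ all numerators are at least $\tau/2$, so $w_\Gamma\ge1-2k\omega$.

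If $x\notin\Gamma^\tau$, take the first $i$ with $(x_1,\ldots,x_i)\notin\Gamma_i^\tau$. Then $\hat a_i$ and $\hat b_i$ are still accurate, and one of the two numerators with index $i$ is below $-\tau/2$. Hence $w_\Gamma\le\omega$.

Set $w_j(x)=w_\Gamma(x^{(e)})$ and

$$\hat g=\sum_{j=1}^J\pi_j\hat g_j,\qquad \pi_j=w_j\prod_{l<j}(1-w_l). \tag{12}$$

By Step 2, $\sum_j\pi_j=1-\prod_j(1-w_j)$ lies in $[1-2k\omega,1]$. Let $g$ be continuous, with Hölder exponent $\kappa\in(0,1]$. If $x^{(e)}\in\Gamma^\tau$, then $|\hat g_j(x)-g(x)|\le C\tau^\kappa$. Otherwise $\pi_j|\hat g_j(x)-g(x)|\le\omega\tau^{-C}$. Thus $|\hat g-g|\le C\tau^\kappa$ on $I^k$.

Expression (12) is a fixed polynomial in the candidates and the logistic factors, all of which are available after $2k$ stages. By Lemma 5, one more stage evaluates it within $\tau$.

*Step 4: Removing linear neurons.* The last linear layer is the output layer, so the depth is $4k+1$. On $I^k$, all signals and all layerwise Lipschitz constants are at most $\tau^{-C}$. Replace each hidden linear neuron by $t\mapsto\tanh(ht)/h$, with $h$ a high fixed power of $\tau$. The output changes by at most $\tau$. Taking $\tau$ to be a suitable fixed power of $\epsilon$ gives both statements. ■

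*Remark 2:* Shifted copies were used by Lu *et al.* [25] to remove the exceptional region of a regular grid. Step 2 adapts that idea to curved walls.

### B. Error Bounds for the Critic and the Closed Loop

*Theorem 3:* Suppose that Assumptions 1 and 2 and condition (4) hold. Let $\Omega\subseteq Z$ and $X_0\subseteq X$ be compact boxes. There are constants $C$ and $J$ such that, for each $0<\epsilon<1/2$, there are a critic $\hat Q$ and an action network, both with

$$\text{depth}\le4d+2,\qquad \text{size}\le C\log^d(1/\epsilon),\qquad |\text{weights}|\le\epsilon^{-C}, \tag{13}$$

that have the following properties.

1. The critic has relative error $\epsilon$ on $\Omega$.
2. The action network proposes $J$ inputs, which are clipped to a fixed box in $\mathcal A$. Let $\hat\mu(x)$ be a proposal with the smallest critic value. For every $x_0\in X_0$, the closed loop satisfies

$$V^{\hat\mu}(x_0)\le(1+\epsilon)V^*(x_0),\qquad |x_t|^2\le C\Big(\frac{1+\rho}2\Big)^t|x_0|^2. \tag{14}$$

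*Proof:* Let $v_0=\sup_{X_0}V^*$. Choose compact boxes $X'\subseteq X$ and $\mathcal A'\subseteq\mathcal A$ with $\{V^*\le v_0\}\subseteq X'$ and $\mu^*(X')\subseteq\mathcal A'$. By enlarging the boxes, we may assume that $\Omega=X'\times\mathcal A'$ and that $\Omega$ is a neighborhood of $0$. Let $r$ and $\chi$ be as in Theorem 1, and let $\tau$ be small.

1\) For $|z|\le r$, Taylor's formula gives $Q^*(z)=z^{\mathsf T}H_0(z)z$, where $H_0(z)=\int_0^1(1-t)\nabla^2Q^*(tz)\,dt$ is analytic. Consequently

$$Q^*(z)=z^{\mathsf T}H(z)z,\qquad H=\chi H_0+(1-\chi)\frac{Q^*}{|z|^2}\,\mathrm{Id}. \tag{15}$$

By Theorem 1, $H$ is Lipschitz and subanalytic on $\Omega$. Theorem 2 gives a network $\hat H$ within $\tau$ of $H$. Carry each $z_i$ alongside it through the maps $t\mapsto\tanh(\tau t)/\tau$. This produces $\hat z_i=z_i(1+O(\tau^2))$.

Since $\tanh'''(0)=-2$, writing a third difference as a triple integral shows that, on bounded sets,

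$$\Pi(t_1,t_2,t_3):=-\frac1{16\tau^3}\sum_{e\in\{\pm1\}^3}e_1e_2e_3\tanh(\tau\,e\cdot t)=t_1t_2t_3\,(1+O(\tau^2)). \tag{16}$$

The error in (16) is relative. One more hidden layer therefore gives $\hat Q=\sum_{i,j}\Pi(\hat z_i,\hat z_j,\hat H_{ij})$ with

$$|\hat Q-Q^*|\le C\tau|z|^2\le C\tau\,Q^*. \tag{17}$$

2\) Write $\mu^*(x)=G(x)x$, where $G(x)=\int_0^1D\mu^*(tx)\,dt$ for $|x|\le r$, and $G(x)=\mu^*(x)x^{\mathsf T}/|x|^2$ otherwise. The matrix $G$ is bounded and subanalytic on $X'$. Apply the first part of Theorem 2 to $G$ with accuracy $\tau$. Multiply each candidate by $x$ using (16) with $t_3=1$, and clip to $\mathcal A'$.

For every $x\in X'$, one proposal $u$ is the clipped value of $G(\tilde x)x+O(\tau|x|)$, where $|\tilde x-x|\le\tau$. There are two cases.

If $|x|\le r/2$, analyticity of $G$ gives $|u-\mu^*(x)|\le C\tau|x|$. Then (15) gives $Q^*(x,u)\le V^*(x)+C\tau|x|^2$.

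If $|x|>r/2$, then $|u-\mu^*(\tilde x)|\le C\tau$. Since $Q^*$ is Lipschitz,

$$Q^*(x,u)\le V^*(\tilde x)+C\tau\le Q^*(\tilde x,\mu^*(x))+C\tau\le V^*(x)+C\tau.$$

In both cases $Q^*(x,u)\le(1+C\tau)V^*(x)$. Together with (17), this yields

$$Q^*(x,\hat\mu(x))\le(1+\delta)V^*(x),\qquad\delta=C\tau. \tag{18}$$

We finish with the relaxed dynamic programming argument of [2], [3]. By (3) and (18), $V^*(x_{t+1})\le\rho(1+\delta)V^*(x_t)$. For small $\tau$, this factor is at most $(1+\rho)/2$. The trajectory therefore stays in $X'$ and satisfies the second bound in (14).

Moreover, $V^*(x_t)\le\Lambda U(z_t)$, so (18) implies

$$(1-\delta\Lambda)U(z_t)\le V^*(x_t)-\gamma V^*(x_{t+1}).$$

Multiplying by $\gamma^t$ and summing gives $V^{\hat\mu}\le V^*/(1-\delta\Lambda)$. The choice $\tau=c\epsilon$ proves (6) and (14). ■

### C. Critics With Two Hidden Layers

The depth can be reduced at the price of a larger exponent. As in Telgarsky [27], we pass from networks to rational functions by Newman's theorem [26]. That theorem states that $|t|$ is approximated on $I$ within $Ce^{-c\sqrt N}$ by a rational function of degree $N$ without real poles.

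*Theorem 4:* Under the hypotheses of Theorem 3, relative error $\epsilon$ on $\Omega$ is attained by a critic of depth two and size at most $C\log^{c_d}(1/\epsilon)$. The exponent $c_d$ depends only on $d$. No bound on the weights is claimed.

*Proof:* Put $\ell=\log(1/\epsilon)$, and let $\hat H$ be the network of Theorem 2 that approximates $H$ in (15) within $\epsilon$. The construction has three steps.

1\) *Rational approximation.* For any fixed $p$, tanh is approximated within $\epsilon^p$ on $[-\epsilon^{-p},\epsilon^{-p}]$ by a rational function of degree $O(\ell^4)$. To see this, clip the argument to $[-b,b]$ with $b=O(\ell)$. The clipping map $(|t+b|-|t-b|)/2$ needs degree $O(\ell^2)$ by Newman's theorem. On $[-b-1,b+1]$, tanh needs a polynomial of degree $O(\ell^2)$, because it is holomorphic and bounded in a fixed strip.

Make this replacement in every neuron of $\hat H$, with $p$ large. After passing to a common denominator, each layer multiplies the degree by $O(\ell^{d+4})$. We obtain a polynomial matrix $P$ and a polynomial $q>0$ with $|P/q-H|\le2\epsilon$ on $\Omega$. Their degree is at most

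$$N=O\big(\ell^{(d+4)(4d+1)}\big).$$

2\) *Conditioning.* In affine coordinates with $\Omega=I^d$, let $\bar P(z)$ and $\bar q(z)$ be the means of $P$ and $q$ over the cube $(1-\epsilon)z+\epsilon I^d$. They are polynomials of degree at most $N$. The ratio $\bar P/\bar q$ is a weighted mean of $P/q$, so it is within $C\epsilon$ of the Lipschitz function $H$.

Expand $q$ in the tensor Legendre basis of the small cube. Each coefficient is at most $(2N+1)^d\bar q(z)$, and each basis function that occurs is at most $(4/\epsilon)^N$ on $I^d$. After scaling, we may therefore assume

$$1\le\bar q\le R,\qquad\log R=O(N\ell).$$

In the original coordinates, put $\psi(z)=z^{\mathsf T}\bar P(z)z$. Then $|\psi/\bar q-Q^*|\le C\epsilon|z|^2$.

3\) *Two layers.* In $\psi$ and $\bar q$, replace $z_i$ by $(e^{hz_i}-1)/h$, and implement the resulting exponentials by (11). With at most $(N+3)^d$ neurons, this gives $\tilde\psi$ and $\tilde q$ arbitrarily close to $\psi$ and $\bar q$ in $C^2(\Omega)$. Subtract $\tilde\psi(0)+\sum_i\partial_i\tilde\psi(0)\tanh z_i$ from $\tilde\psi$. Then $\sup_{z\neq0}|\tilde\psi-\psi|/|z|^2$ can be made arbitrarily small.

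By Lemma 5, a sum $\sum_jc_je^{-s_jt}$ with $O(N^2\ell^2)$ terms approximates $1/t$ on $[1/2,2R]$ with relative error $\epsilon$. Let the second hidden layer form

$$\hat Q=\sum_j\frac{c_je^M}{h'}\Big[\sigma(h'\tilde\psi-s_j\tilde q-M)-\sigma(-s_j\tilde q-M)\Big].$$

By the mean value theorem, $\hat Q$ equals $\tilde\psi$ times a function that tends uniformly to $\sum_jc_je^{-s_j\tilde q}$ as $h'\to0$ and $M\to\infty$. Suitable parameters thus give $|\hat Q-Q^*|\le C\epsilon|z|^2$. Rescaling $\epsilon$ proves the theorem. ■

## V. Examples and Lower Bounds

Three examples show that the exponent in Theorem 3, the depth in Theorem 4, and condition (4) cannot be improved, in the senses stated below.

### A. The Exponent

This example uses the classical entropy count for analytic functions.

*Theorem 5:* For all $n,m,\gamma,\lambda$, there is an analytic system on $Z=I^d$ satisfying Assumptions 1 and 2 with the following property. For any fixed $L$ and $p$, there is $c>0$ such that, for all small $\epsilon$, every critic with depth at most $L$, weights at most $\epsilon^{-p}$, and relative error $\epsilon$ on $Z$ has size at least $c\log^d(1/\epsilon)$.

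*Proof:* Take $f=0$ and $U=|z|^2(1+h)$, where

$$h(z)=\frac12\sum_{k\in\{1,2,\ldots\}^d}\xi_k\,2^{-|k|_1}\cos(4\pi k\cdot z)$$

and the $\xi_k$ are independent and uniform on $I$. Then $h$ is analytic, $|h|\le1/2$, both assumptions hold, and $Q^*=U$.

Put $\ell=\log(1/\epsilon)$. Rounding the weights to multiples of a fixed power of $\epsilon$ shows that the permitted networks of size at most $s\le\ell^d$ have a uniform $\epsilon$-net with at most $e^{Cs\ell}$ elements.

If a permitted network satisfies (6), some element $\phi$ of this net satisfies $|\phi/|z|^2-1-h|\le4\epsilon$ on $[1/2,1]^d$. The cosines are orthogonal on that cube. For fixed $\phi$, each $\xi_k$ with $2^{|k|_1}\le\epsilon^{-1/2}$ is therefore confined to an interval of length $C\sqrt\epsilon$. There are at least $c\ell^d$ such indices, so this event has probability at most $e^{-c\ell^{d+1}}$.

If $s$ is a sufficiently small multiple of $\ell^d$, the union bound is summable over $\epsilon=2^{-j}$. The Borel–Cantelli lemma gives the claim almost surely for these $\epsilon$ and all integers $L,p$. Other values of $\epsilon$ follow by rounding up to a power of two and doubling $p$. ■

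### B. Three-Layer Critics

Let $x=(y_1,y_2,y_3,v,s,w)$ and let $u$ be scalar, with $|y_i|,|v|,|u|\le1$, $|s|\le4$, and $|w|\le8$. Consider

$$y^+=0,\quad v^+=y_3,\quad s^+=2(y_1^2+y_2^2)-y_3^2,\quad w^+=v(4-2u^2+su), \tag{19}$$

with $U=|x|^2+u^2$ and $\gamma=1$. The state reaches the origin in three steps and the dynamics are Lipschitz. Hence Assumptions 1 and 2 and condition (4) hold.

*Theorem 6:* For (19), every critic with one hidden layer and relative error $\epsilon$ on $Z$ has at least $c\epsilon^{-2/3}$ neurons, for $0<\epsilon<1/2$. This holds for arbitrary weights and any continuous activation function.

*Proof:* Let $x(s)$ be the state with $y=0$, $v=1$, $w=0$, and $|s|\le1$. Since $4-2u^2+su\ge(2-|s|)+2(1-u^2)$,

$$V^*(x(s))=1+s^2+\min_{|u|\le1}\{u^2+(4-2u^2+su)^2\}=2+s^2+(2-|s|)^2. \tag{20}$$

Restrict $Q^*$ to the disc $y_1^2+y_2^2\le1$, with $y_3=1$ and all other variables zero. There

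$$Q^*=2t^2+\tfrac12t+\tfrac{15}2-4|t|,\qquad t=2(y_1^2+y_2^2)-1.$$

On this disc, a critic with $K\ge1$ neurons is a constant plus $K$ ridge functions. We follow the approach of Oskolkov [28] to radial targets.

With normalized area measure, $L^2$ of the disc is the orthogonal sum of the spaces $\mathcal P_k$ of polynomials of degree $k$ that are orthogonal to lower degrees. Let $\phi_{k,\vartheta}$ be the Chebyshev polynomial of the second kind of degree $k$, evaluated at $y_1\cos\vartheta+y_2\sin\vartheta$. By [29], these functions span $\mathcal P_k$, and a ridge function with direction $\vartheta$ projects onto a multiple of $\phi_{k,\vartheta}$. Moreover,

$$\langle\phi_{2j,\vartheta},\phi_{2j,\vartheta'}\rangle=\frac1{2j+1}\sum_{|l|\le j}e^{2\mathrm il(\vartheta-\vartheta')}.$$

Thus $\phi_{2j,\vartheta}\mapsto(2j+1)^{-1/2}(e^{2\mathrm il\vartheta})_{|l|\le j}$ extends to an isometry on $\mathcal P_{2j}$. The component of the radial function $Q^*$ is mapped to $(b_j\delta_{l0})_l$ for some $b_j$. The component of the critic is mapped to a sequence $r_l=\sum_{\nu\le K}c_\nu e^{2\mathrm il\vartheta_\nu}$.

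The Toeplitz matrix $T=(r_{p-q})_{0\le p,q\le j}$ has rank at most $K$. Therefore

$$(j+1-K)|b_j|^2\le\|b_j\mathrm{Id}-T\|_F^2\le(j+1)\sum_{|l|\le j}|b_j\delta_{l0}-r_l|^2 .$$

It follows that $\|\hat Q-Q^*\|_{L^2}^2\ge\frac12\sum_{j\ge2K}|b_j|^2$.

The radial unit vector of $\mathcal P_{2j}$ is $\sqrt{2j+1}\,L_j(t)$, where $L_j$ is the Legendre polynomial, and $t$ is uniformly distributed on $I$. For even $j\ge4$,

$$\Big|\int_{-1}^1|t|L_j(t)\,dt\Big|=\frac{2|L_j(0)|}{(j-1)(j+2)}\ge cj^{-5/2}.$$

Hence $|b_j|\ge cj^{-2}$ for these $j$, and the $L^2$ error is at least $cK^{-3/2}$. By (6), it is at most $C\epsilon$. ■

*Remark 3:* This example also shows why Theorem 3 selects among several proposals. On the segment $x(s)$, a continuous policy has $u\ge0$ at $s=1$, or $u\le0$ at $s=-1$, or $u=0$ somewhere. By (20), its cost at that state exceeds twice the optimum. A qualitative advantage of a second hidden layer for feedback was found earlier by Sontag [30].

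### C. The Discount Threshold

The last example uses the familiar encoding of stacks by digits of real numbers [31]. Its key feature is that discounting makes every deviation from the encoded computation unprofitable.

*Theorem 7:* For each $0<\gamma<1$, there is a system on $Z=I^8$, with polynomial $f$ and $U$, that satisfies Assumptions 1 and 2 with $\lambda=1/(1-\gamma)$. The zero input brings every state to the origin in one step. Nevertheless:

1. $Q^*$ is not subanalytic.
2. Suppose that, for some $p$ and all small $\epsilon$, a critic of any depth, with size at most $\log^p(1/\epsilon)$ and weights at most $\exp(\log^p(1/\epsilon))$, has relative error $\epsilon$ on $Z$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof:* We construct a machine, embed it in a system, and evaluate the optimal cost.

*Step 1: The machine.* Take a nondeterministic two-stack machine that accepts, in polynomial time, exactly the words $\mathtt a^j\mathtt b\varphi$ in which $j\ge0$ and $\varphi$ encodes a satisfiable formula. Represent $\mathtt a$, $\mathtt b$, and the blank by the digits $-3$, $3$, and $0$.

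A stack $d_1d_2\ldots$ has code $\xi=\sum_id_i5^{-i}\in[-3/4,3/4]$. Pushing a digit $e$ maps $\xi$ to $(\xi+e)/5$, and popping it maps $\xi$ to $5\xi-e$. Popping a digit that is not on top gives a number of modulus at least $9/4$.

After each operation, insert $h$ idle steps through new control states, where $5^{1/h}\le\gamma^{-1/4}$. Each ordered pair of control states then carries at most one instruction. Represent the control states by distinct rationals in $I$. A configuration becomes a point $y=(y^1,y^2,y^3)\in I^3$, consisting of the control state and the two stack codes.

An instruction $\iota$ with source $q_\iota$ acts by an affine map $\alpha_\iota$ whose first component is its target state. Define

$$D_\iota(y,v)=(y^1-q_\iota)^2+|v-\alpha_\iota(y)|^2,\qquad R=\prod_\iota D_\iota,\qquad E(y)=\prod_{q\text{ nonaccepting}}(y^1-q)^2.$$

The source–target pairs are distinct, so at most one factor of $R$ can be small. Hence $R\ge c\min_\iota D_\iota$.

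*Step 2: The cost of deviations.* Let $y_0$ encode the initial configuration of a rejected word. We claim that, for all $T\ge0$ and all $y_1,\ldots,y_T\in I^3$,

$$E(y_T)\le C_0\,\delta^2,\qquad\delta^2:=\sum_{t<T}\gamma^{t-T}R(y_t,y_{t+1}), \tag{21}$$

where $C_0$ does not depend on $T$ or on the word.

Since $E$ is bounded, it suffices to treat small $\delta$. Choose instructions $\iota_t$ with $D_{\iota_t}(y_t,y_{t+1})\le C\delta^2\gamma^{T-t}$. For small $\delta$, the source of $\iota_0$ is the initial state, and the source of each later instruction is the target of the preceding one.

Let $\bar y_0=y_0$ and $\bar y_{t+1}=\alpha_{\iota_t}(\bar y_t)$. Because of the idle steps, a composition of $j$ consecutive instructions has Lipschitz constant at most $5\gamma^{-j/4}$. For $t\le T$, this gives

$$|y_t-\bar y_t|\le C\delta\sum_{t'<t}\gamma^{-(t-t')/4}\gamma^{(T-t')/2}\le C\delta .$$

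For small $\delta$, all coordinates of $\bar y_t$ have modulus below $2$, so no wrong digit is popped. Thus $\bar y$ is a legal run, and $\bar y_T$ is nonaccepting. Since $E$ vanishes to second order there, (21) follows.

*Step 3: The system.* Choose $\eta>0$ with $\eta C_0\le1$ and $\eta E\le\lambda-1$ on $I^3$. Let $x=(s,y)\in I^4$, $u=(w,v)\in I^4$, and

$$\begin{aligned}
f(x,u)&=(sw,\,v),\\
U(x,u)&=s^2w^2\big(1+R(y,v)\big)+s^2(1-w^2)\big(\lambda-\eta E(y)\big)\\
&\quad+\tfrac13(1-s^2)\big(|y|^2+w^2+|v|^2\big).
\end{aligned}\tag{22}$$

Then $U\ge s^2+\frac13(1-s^2)(|y|^2+w^2+|v|^2)\ge|z|^2/14$, and Assumption 1 holds. Since $f(x,0)=0$, we have $V^*(x)\le U(x,0)$. Using $|v|^2\le3$, we obtain

$$V^*(f(z))\le\lambda s^2w^2+\tfrac13(1-s^2w^2)|v|^2\le\lambda s^2+\tfrac13(1-s^2)|v|^2\le\lambda U(z).$$

This is Assumption 2.

*Step 4: The optimal cost.* Start at $(1,y_0)$, and put $\pi_t=s_t^2-s_{t+1}^2\ge0$. Since $\gamma\lambda=\lambda-1$,

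$$U(z_t)-\lambda s_t^2+\gamma\lambda s_{t+1}^2\ge s_{t+1}^2R(y_t,y_{t+1})-\eta\pi_tE(y_t).$$

Multiply by $\gamma^t$, sum, and use $s_{t+1}^2\ge\sum_{T>t}\pi_T$. This gives

$$\sum_t\gamma^tU(z_t)-\lambda\ge\sum_T\pi_T\Big[\sum_{t<T}\gamma^tR(y_t,y_{t+1})-\eta\gamma^TE(y_T)\Big].$$

For a rejected word, each bracket is nonnegative by (21), and the zero input costs exactly $\lambda$. For a word accepted in $T$ steps, follow the accepting run with $w=1$ and then apply the zero input. We conclude that

$$V^*(1,y_0)=\lambda\ \ \text{(rejected)},\qquad V^*(1,y_0)\le\lambda-c\gamma^T\ \ \text{(accepted in $T$ steps)}. \tag{23}$$

*Step 5: Conclusions.* The initial configurations lie on one line. The prefixes $\mathtt a^j\mathtt b$ define infinitely many disjoint intervals of this line, each containing accepted and rejected words. By (23), the subset of the line where $V^*<\lambda$ is not a finite union of points and intervals. This proves 1).

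For 2), note that

$$Q^*\big((1,0),(1,y_0)\big)=1+R(0,y_0)+\gamma V^*(1,y_0).$$

By (23), one critic with $\log(1/\epsilon)$ polynomial in $N$ decides all words of length $N$. Its size, its depth, and the logarithm of its weight bound are polynomial in $N$. Rounding errors are therefore amplified by at most $2^{\mathrm{poly}(N)}$, and polynomially many bits suffice for all constants, weights, and neuron values. Since tanh can be evaluated in time polynomial in the number of bits, satisfiability has Boolean circuits of polynomial size. ■

Assumption 2 remains true when $\lambda$ is increased. Theorems 1, 3, and 7 therefore give the following dichotomy.

*Corollary 1:* Fix $0<\gamma\le1$ and $\lambda>0$. The optimal Q-function is subanalytic on compact boxes for every system satisfying Assumptions 1 and 2 if and only if $\lambda(1-\gamma)<1$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same condition is necessary and sufficient for every such system to admit, on compact boxes, critics with relative error $\epsilon$, size polylogarithmic in $1/\epsilon$, and weights polynomial in $1/\epsilon$.

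## VI. Conclusion

For piecewise analytic systems satisfying Assumptions 1 and 2 with $\lambda(1-\gamma)<1$, a uniform relative error $\epsilon$ in the optimal Q-function costs $O(\log^d(1/\epsilon))$ weights. The same budget gives an exponentially stabilizing controller whose cost is within a factor $1+\epsilon$ of the optimum. The exponent is optimal for fixed depth and polynomially bounded weights. With unrestricted weights, two is the smallest depth that always gives polylogarithmic size. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the discount condition cannot be weakened.

The constants depend on the system and are not explicit, and the exponent grows with the dimension. The networks are shown to exist, and whether a data-driven training procedure can find them efficiently remains open.

## References

[1] P. Yan, D. Wang, H. Li, and D. Liu, "Error bound analysis of Q-function for discounted optimal control problems with policy iteration," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 47, no. 7, 2017.

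[2] A. Rantzer, "Relaxed dynamic programming in switching systems," *IEE Proc. Control Theory Appl.*, vol. 153, no. 5, 2006.

[3] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

[4] D. Liu, H. Li, and D. Wang, "Error bounds of adaptive dynamic programming algorithms for solving undiscounted optimal control problems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 6, 2015.

[5] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[6] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Comput.*, vol. 8, no. 1, 1996.

[7] T. De Ryck, S. Lanthaler, and S. Mishra, "On the approximation of functions by tanh neural networks," *Neural Netw.*, vol. 143, 2021.

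[8] J. A. A. Opschoor, C. Schwab, and J. Zech, "Exponential ReLU DNN expression of holomorphic maps in high dimension," *Constr. Approx.*, vol. 55, 2022.

[9] C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab, "Exponential ReLU neural network approximation rates for point and edge singularities," *Found. Comput. Math.*, vol. 23, 2023.

[10] P. Petersen and F. Voigtlaender, "Optimal approximation of piecewise smooth functions using deep ReLU neural networks," *Neural Netw.*, vol. 108, 2018.

[11] C. Kinn and P. Petersen, "Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks," arXiv:2607.01266, 2026.

[12] M. Sperl, L. Saluzzi, D. Kalise, and L. Grüne, "Separable approximations of optimal value functions and their representation by neural networks," arXiv:2502.08559, 2025.

[13] K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2020.

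[14] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, no. 1, 1969.

[15] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, 2002.

[16] E. Trélat, "Global subanalytic solutions of Hamilton–Jacobi type equations," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 23, no. 3, 2006.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, no. 2, 1996.

[19] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol. 27, no. 6, 1994.

[20] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol. 47, no. 3, 1997.

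[21] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Math. J.*, vol. 156, no. 2, 2011.

[22] G. Binyamini and D. Novikov, "Complex cellular structures," *Ann. Math.*, vol. 190, no. 1, 2019.

[23] N. Levenberg, "Approximation in $\mathbb C^N$," *Surv. Approx. Theory*, vol. 2, 2006.

[24] G. Beylkin and L. Monzón, "Approximation by exponential sums revisited," *Appl. Comput. Harmon. Anal.*, vol. 28, no. 2, 2010.

[25] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, no. 5, 2021.

[26] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, no. 1, 1964.

[27] M. Telgarsky, "Neural networks and rational functions," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[28] K. I. Oskolkov, "Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas," *Proc. Steklov Inst. Math.*, vol. 219, 1997.

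[29] B. F. Logan and L. A. Shepp, "Optimal reconstruction of a function from its projections," *Duke Math. J.*, vol. 42, no. 4, 1975.

[30] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Netw.*, vol. 3, no. 6, 1992.

[31] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, no. 20, 1990.
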